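# ON THE NUMBER OF NEWTON ITERATIONS IN A SEQUENTIAL PENALTY FUNCTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method with unit stepsize is applied to the quadratic penalty function for an equality constrained problem. The penalty parameter has been reduced from $\nu$ to $\nu^q$, $q>1$, and the iteration starts from a sufficiently accurate minimizer for the old parameter. For almost every problem with a nondegenerate solution, the sizes of successive gradients are shown to be powers of $\nu$, with exponents generated by one piecewise linear map of the plane. As $\nu\to0$, the number of Newton steps stays bounded if and only if $q$ avoids a closed set of *resonant* orders, which is the same for all these problems. This set has measure zero and Hausdorff dimension one. Its two smallest members are 2 and 4, and all its members below a Thue–Morse threshold $4.711\ldots$ are rational. Starting from Gould's extrapolated point doubles the resonant orders.

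**Key words.** quadratic penalty function, Newton's method, inner iterations, tent map

**AMS(MOS) subject classifications.** 65K05, 90C30, 37E05

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad(x\in R^n)\quad\text{subject to}\quad c_i(x)=0,\quad i=1,\dots,t, \tag{1.1}$$

and, for a fixed vector $u$, the penalty function

$$\Phi(x,\mu)=f(x)+u^Tc(x)+\|c(x)\|^2/(2\mu). \tag{1.2}$$

Near a nondegenerate solution $x^*$ of (1.1), this function has a local minimizer $x(\mu)$ for all small $\mu>0$. A sequential method approximates $x(\nu)$, replaces $\nu$ by a smaller number $\mu$, and seeks $x(\mu)$ by Newton's method. If $\mu=\nu^q$, we call $q$ the *order* of the reduction.

The Newton steps can be computed stably (Broyden and Attia [3], Gould [8]). Gould [9] proved that one step is eventually enough if $q<2$ and the iteration starts from a suitably extrapolated point. He also tabulated the progress of the older method, which starts from $x(\nu)$, and left open how many steps it requires [9, §6(i)]. We ask the following question about both starting points. *For which orders does the number of Newton steps remain bounded as $\nu\to0$, and what is that number?*

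One might expect a threshold, beyond which the starting point is too poor. For unit stepsizes there is none. We show that, for almost every problem and an accurate approximation to $x(\nu)$, the gradient after $l$ steps has size exactly $\mu^{b_l-1}$, up to constant factors, where

$$a_{l+1}=a_l+\max(b_l-1,0),\qquad b_{l+1}=2\min(b_l,\ 1+a_{l+1}-b_l). \tag{1.3}$$

The initial values $a_0=b_0$ are $1/q$ for the older method and $2/q$ after extrapolation. While $b_l\le1$, the recurrence is a rescaled tent map, and the iteration fails to finish in a bounded number of steps only at exceptional orders. For the older method these form a null set which contains the period-doubling cascade $2,4,14/3,\dots$. For $q<2$ the gradients are powers of $\nu^2/\mu$ with exponents $1,1,3,5,11,\dots$, a pattern that can be seen in Gould's table.

Later work obtains fast reduction of $\mu$ by improving the starting point (Dussault [6], [7]) or by making the multipliers independent variables (Gould et al. [10]). The closest analysis of the unmodified iteration that we know is that of Wright [14] for the logarithmic barrier function. He separates null-space and range-space errors, as we do, and treats starting points within $O(\mu^\sigma)$ of the minimizer for $\sigma>1$. For that function the ball of convergence has radius of order $\mu$ (Villalobos, Tapia, and Zhang [13]). For (1.2), our results reach most points of a ball of radius $\mu^\theta$, with $\theta>0$ arbitrarily small. The bounds of Goyens and Grapiglia [11] for safeguarded solvers are global, but grow as powers of the required accuracy.

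Excluding an algebraic set of bad data follows Griewank's treatment of Newton's method at singularities [12]. The set of kneading numbers that appears in §6 is due to work in one-dimensional dynamics (Allouche and Cosnard [1], Bonanno et al. [2]).

Notation is fixed in §2 and the iteration is stated in §3. Section 4 contains our assumptions and the analysis of one step. The iterations are counted in §5, the exceptional orders are studied in §6, and §7 contains comments and a numerical illustration.

## 2. Notation

Norms are Euclidean. We write $g(x)$ for the gradient of $f$, $A(x)$ for the Jacobian of $c$, and $G_i(x)$ for the Hessian of $c_i$. The gradient and Hessian in $x$ of the Lagrangian $f+\lambda^Tc$ are $\bar g(x,\lambda)$ and $\bar G(x,\lambda)$, and

$$K(x,\lambda,\mu)=\begin{bmatrix}\bar G(x,\lambda)&A(x)^T\\A(x)&-\mu I\end{bmatrix},\qquad C(x,w)=\sum_i w_iG_i(x).$$

Where $A(x)$ has full row rank, we put

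$$A(x)^+=A(x)^T(A(x)A(x)^T)^{-1},\qquad P(x)=I-A(x)^+A(x),$$

$$\lambda(x)=-A(x)^{+T}g(x),\qquad H(x)=\bar G(x,\lambda(x)).$$

The symbols $A,P,H,G_i,C(w)$, written without $x$, denote values at $x^*$. We let $\lambda^*=\lambda(x^*)$ and $d=\lambda^*-u$, and we let the columns of $Z$ be an orthonormal basis of the null space of $A$. The vector $Q(p)$ has components $p^TG_ip$. The tensor $L$ is the third derivative in $x$ of the Lagrangian at $(x^*,\lambda^*)$, and $L(p)$ is the vector obtained by applying it twice to $p$.

As in [9], $r=O_s(s)$ means that $|r/s|$ is eventually bounded above and away from zero. All limits may be taken along any sequence $\mu\to0$. The number $\chi(\cdot)$ is 1 if its argument is true and 0 otherwise.

Finally, let $\Delta=\{(a,b):0<a\le b\le1+a\}$. A step $(a,b)\mapsto(a_+,b_+)$ of (1.3) takes one of three forms:

$$(a_+,b_+)=\begin{cases}(a,\ 2b)&\text{if } b\le1,\ 2b\le1+a\quad(\textit{doubling}),\\(a,\ 2(1+a-b))&\text{if } b\le1,\ 2b>1+a\quad(\textit{folding}),\\(a+b-1,\ 2a)&\text{if } b>1\quad(\textit{productive}).\end{cases} \tag{2.1}$$

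Inspection shows that $\Delta$ is mapped into itself and that $b_+\ge2a$. Given $\theta>0$, we write $(a_l,b_l)$ for the orbit of $(a_0,b_0)=(\theta,\theta)$. The sequence of forms taken by its steps is its *itinerary*.

## 3. Algorithm

Fix $\gamma>0$. We study the following inner iteration.

**Step 0** [Initialization]. Choose $x_0$ and set $l=0$.

**Step 1** [Test for convergence]. Stop if

$$\|\nabla_x\Phi(x_l,\mu)\|\le\gamma\mu. \tag{3.1}$$

**Step 2** [Newton step]. Solve $\nabla_{xx}\Phi(x_l,\mu)p_l=-\nabla_x\Phi(x_l,\mu)$. Set $x_{l+1}=x_l+p_l$, increase $l$ by one, and return to Step 1.

When we speak of $x_l$ for arbitrary $l$, the test is ignored.

We consider three starting points, each with an associated exponent $\theta$. For the first two, $q>1$ is fixed, $\mu=\nu^q$, and the previous minimization has produced a point $\tilde x$ with

$$\tilde x\to x^*,\qquad\nabla_x\Phi(\tilde x,\nu)=o(\nu)\qquad\text{as }\nu\to0. \tag{3.2}$$

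This holds for $\tilde x=x(\nu)$. Corollary 5.3 shows when the iteration maintains such accuracy by itself.

**(S1)** *The old minimizer.* Here $x_0=\tilde x$ and $\theta=1/q$.

**(S2)** *Gould's extrapolated point.* Here $x_0=\tilde x+p$ and $\theta=2/q$, where $\tilde\lambda=u+c(\tilde x)/\nu$ and

$$K(\tilde x,\tilde\lambda,\nu)\begin{bmatrix}p\\r\end{bmatrix}=-\begin{bmatrix}\bar g(\tilde x,\tilde\lambda)\\c(\tilde x)-\mu(\tilde\lambda-u)\end{bmatrix}. \tag{3.3}$$

**(S3)** *A point of a ball.* Here $x_0=x^*+\mu^\theta\zeta$, with $\zeta\in R^n$ and $0<\theta<1$ fixed.

## 4. General assumptions and consequences

*Assumption* 1 (AS.1). We have $1\le t<n$, and $f$ and $c$ are three times continuously differentiable near a Kuhn–Tucker point $x^*$ of (1.1).

*Assumption* 2 (AS.2). The matrix $A$ has full row rank and $Z^THZ$ is positive definite.

These assumptions are in force from now on. They make $K^*=K(x^*,\lambda^*,0)$ nonsingular, and we define $v$ and $z$ by

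$$Hv+A^Tz=0,\qquad Av=d.$$

We measure the error in $x$ by

$$y(x)=P(x)g(x),\qquad w(x,\mu)=c(x)-\mu(\lambda(x)-u).$$

Note that $y(x)=\bar g(x,\lambda(x))$, and that $y(x)=P(x)\bar g(x,\lambda)$ for every $\lambda$. Direct calculation gives

$$\nabla_x\Phi=y+A(x)^Tw/\mu,\qquad\nabla_{xx}\Phi=H(x)+\big(C(x,w)+A(x)^TA(x)\big)/\mu. \tag{4.1}$$

The two terms of the gradient are orthogonal.

The map $(x,\lambda)\mapsto(\bar g(x,\lambda),c(x)-\mu(\lambda-u))$ has Jacobian $K(x,\lambda,\mu)$. It is therefore bi-Lipschitz near $(x^*,\lambda^*)$, uniformly for small $\mu$. Its zero defines $x(\mu)$, and its value at $(x,\lambda(x))$ is $(y,w)$. Hence

$$\|x-x(\mu)\|=O(\|y\|+\|w\|),\qquad\text{and in particular}\quad\|x^*-x(\mu)\|=O(\mu). \tag{4.2}$$

We say that a family of points $x\to x^*$ has *type* $(a,b;Y,\Omega)$ if

$$y=\mu^a(Y+o(1)),\qquad w=\mu^b(\Omega+o(1)).$$

The vectors $Y$ and $\Omega$ may be zero. The next lemma shows that a Newton step takes one type to another.

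**Lemma 4.1.** *Let $x$ have type $(a,b;Y,\Omega)$ with $(a,b)\in\Delta$. Put*

$$\hat b=\min(b,1),\qquad\sigma=\min(b,\ a+1-\hat b),\qquad M=\chi(b\ge1)H+\chi(b\le1)C(\Omega),$$

*and suppose that $Z^TMZ$ is nonsingular. Then the Newton step exists for small $\mu$ and satisfies $p=\mu^\sigma(\pi+o(1))$, where*

$$PM\pi=-\chi(\sigma=a+1-\hat b)\,Y,\qquad A\pi=-\chi(\sigma=b)\,\Omega. \tag{4.3}$$

*The point $x+p$ has type $(a_+,b_+;Y_+,\Omega_+)$, with $(a_+,b_+)$ given by* (2.1) *and*

$$\Omega_+=\tfrac12Q(\pi)+A^{+T}C(A\pi)\pi, \tag{4.4}$$

$$Y_+=\begin{cases}Y+\chi(\sigma=a)PH\pi&\text{if }b\le1,\\-PC(\Omega)\pi+\chi(b=1+a)S(\pi)&\text{if }b>1,\end{cases} \tag{4.5}$$

*where $S(\pi)=P\big(\tfrac12L(\pi)-C(A^{+T}H\pi)\pi\big)$.*

*Proof.* Let $E=\mu H(x)+C(x,w)$, so that $E=\mu^{\hat b}(M+o(1))$. By (4.1), the Newton equation is

$$(E+A(x)^TA(x))p=-\mu y-A(x)^Tw. \tag{4.6}$$

Multiply it by the nonsingular matrix $\mu^{-\hat b}P(x)+(I-P(x))$. The coefficient matrix then tends to $PM+A^TA$, which is nonsingular if and only if $Z^TMZ$ is. The right-hand side becomes

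$$-\mu^{1-\hat b}y-A(x)^Tw=-\mu^\sigma\big(\chi(\sigma=a+1-\hat b)Y+\chi(\sigma=b)A^T\Omega+o(1)\big).$$

This proves (4.3). Comparison with (2.1) shows that $b_+=2\sigma$.

As $(x,\mu)\to(x^*,0)$, the third derivative of $\mu\Phi$ tends to that of $\frac12\|c\|^2$ at $x^*$. Taylor's theorem and the Newton equation therefore give

$$\mu\nabla_x\Phi(x+p,\mu)=\tfrac12A^TQ(p)+C(Ap)p+o(\|p\|^2).$$

By (4.1), multiplying the left-hand side by $A(x+p)^{+T}$ gives $w(x+p,\mu)$. This proves (4.4).

For (4.5), we start from

$$y(x+p)=P(x+p)\bar g(x+p,\lambda(x))=P(x+p)\big(y+H(x)p+\tfrac12L(p)\big)+o(\|p\|^2).$$

Write $H(x)p=P(x)H(x)p+A(x)^Ts$, where $s=A(x)^{+T}H(x)p$. Since $P(x+p)A(x+p)^T=0$, we have $P(x+p)A(x)^Ts=-PC(s)p+o(\|p\|^2)$. Thus

$$y(x+p)=P(x+p)\big(y+P(x)H(x)p\big)+S(p)+o(\|p\|^2). \tag{4.7}$$

If $b\le1$, then $a_+=a\le\sigma$, and the first line of (4.5) follows. If $b>1$, then $\sigma=a$, and multiplying (4.6) by $P(x)/\mu$ gives

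$$y+P(x)H(x)p=-P(x)C(x,w)p/\mu=-\mu^{a+b-1}(PC(\Omega)\pi+o(1)).$$

Also $S(p)=\mu^{2a}(S(\pi)+o(1))$. Here $2a\ge a+b-1$, with equality exactly when $b=1+a$. The second line of (4.5) follows from (4.7). □

**Lemma 4.2.** *Each starting point of §3 has type $(\theta,\theta;Y_0,\Omega_0)$, where*

$$(Y_0,\Omega_0)=\begin{cases}(0,\ d)&\text{for (S1)},\\\big(P(C(z)v+\tfrac12L(v)),\ \tfrac12Q(v)-z\big)&\text{for (S2)},\\(PH\zeta,\ A\zeta)&\text{for (S3)}.\end{cases}$$

*Proof.* By (3.2) and (4.1), $y(\tilde x)=o(\nu)$ and $w(\tilde x,\nu)=o(\nu^2)$. Hence

$$w(\tilde x,\mu)=w(\tilde x,\nu)+(\nu-\mu)(\lambda(\tilde x)-u)=\nu(d+o(1)),$$

which settles (S1).

For (S2), we have $\tilde\lambda=\lambda(\tilde x)+w(\tilde x,\nu)/\nu\to\lambda^*$. The right-hand side of (3.3) is $-\nu((0,d)+o(1))$, and so $(p,r)=-\nu((v,z)+o(1))$. Taylor expansion and (3.3) give

$$\bar g(x_0,\tilde\lambda+r)=C(r)p+\tfrac12L(p)+o(\nu^2),$$

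$$c(x_0)-\mu(\tilde\lambda+r-u)=(\nu-\mu)r+\tfrac12Q(p)+o(\nu^2).$$

Projecting the first equation gives $Y_0$. That equation also shows that $\lambda(x_0)=\tilde\lambda+r+O(\nu^2)$, so the second gives $\Omega_0$.

For (S3), expand $P(x)\bar g(x,\lambda^*)$ and $c(x)$ about $x^*$, and use $\mu=o(\mu^\theta)$. □

Starting from $(\theta,\theta;Y_0,\Omega_0)$, equations (4.3)–(4.5) generate sequences $M_l,Y_l,\Omega_l$. We call $(Y_0,\Omega_0)$ *regular* if, for every $\theta>0$ and every $l\ge0$, the matrix $Z^TM_lZ$ is nonsingular and $\Omega_l\ne0$.

*Assumption* 3 (AS.3). The pairs $(Y_0,\Omega_0)$ belonging to (S1) and (S2) are regular.

This assumption involves only the *data* $(A,H,G_1,\dots,G_t,L,d)$. The data may be prescribed freely, subject to symmetry, and (AS.2) defines an open set of them. "Almost every problem" refers to Lebesgue measure on this set.

**Theorem 4.3.** *For all $1\le t<n$, almost every problem satisfies* (AS.3). *So does almost every problem with quadratic $f$ and $c$. Under* (AS.3), *the pair belonging to* (S3) *is regular for almost every $\zeta$.*

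*Proof.* We first give one problem that satisfies (AS.3). Take $x^*=0$, $u=-e_1$, and

$$f=\tfrac12(x_n-x_1)^2+\tfrac12\sum_{t<j<n}x_j^2,\qquad c_1=x_1+\tfrac12\|x\|^2,\qquad c_i=x_i\quad(2\le i\le t).$$

Then $\lambda^*=0$, $d=e_1$, $L=0$, $v=e_1+e_n$, and $z=0$. Both initial pairs are $(0,e_1)$.

We claim that $(Y_l,\Omega_l)=(re_n,se_1)$, with $s>0$, $r\ge0$, and $r>0$ for $l\ge1$. Suppose that this holds at some step. Note that $r=0$ is then possible only if $a=b$. We have $Z^TMZ=\kappa I$, where $\kappa=\chi(b\ge1)+\chi(b\le1)s>0$. The solution of (4.3) is $\pi=\pi_1e_1+\pi_ne_n$, with

$$\pi_1=-\chi(\sigma=b)s,\qquad\kappa\pi_n=\chi(b\ge1)\pi_1-\chi(\sigma=a+1-\hat b)r.$$

If $a=b$, then $\sigma=b$ and $\pi_1<0$. Otherwise $r>0$, and at least one of $\pi_1,\pi_n$ is negative. Hence (4.4) gives $s_+=\frac12\|\pi\|^2+\pi_1^2>0$. From (4.5) we find the following.

* If $a<b<1$, then $\sigma>a$ and $r_+=r>0$.
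* If $a=b<1$, then $\pi_n=0$ and $r_+=r+s>0$.
* If $b\ge1$, then $\kappa\pi_n=\pi_1-r<0$ and $r_+=-s\pi_n+\chi(b=1+a)\pi_n^2>0$.

This proves the claim.

Now fix $l$. As $\theta$ varies, the indicators in steps $0,\dots,l$ take only finitely many patterns of values. For each pattern, $\det(PM_l+A^TA)$ and $\|\Omega_l\|^2$ are rational functions of the data. By induction on $l$, they are defined and nonzero at the example, so their zeros and poles form a null set. The union over all patterns and all $l$ is null. Since the example has $L=0$, the argument also applies within that subspace.

Finally, fix data satisfying (AS.3). For (S3), the same quantities are rational functions of $\zeta$. They are defined and nonzero at $\zeta=v$, because $(PHv,Av)=(0,d)$. □

## 5. Convergence results

We call $\theta$ *resonant* if $a_l\le\frac12$ for all $l$, and we put

$$N(\theta)=\min\{l:b_l>2\},\qquad N'(\theta)=\min\{l:b_l\ge2\},$$

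with $\min\emptyset=\infty$. Once an itinerary is fixed, (2.1) expresses $a_l$ and $b_l$ as affine functions of $\theta$ with integer coefficients. By the *slopes* of $a_l$ and $b_l$ we mean the slopes of these functions.

**Lemma 5.1.**

(i) *If $\theta$ is resonant, then $b_l\le\frac32$ for all $l$. Otherwise $a_l\to\infty$ and $b_l\to\infty$.*

(ii) *If $\theta\le1$ and $l\ge1$, the slope of $a_l$ is odd, and that of $b_l$ is even and nonzero.*

(iii) *If $\theta$ is irrational, then $b_l\neq 2$ for all $l\le N(\theta)$, so that $N'(\theta)=N(\theta)$.*

*Proof.* The first assertion follows from $b_l\le1+a_l$. The sequence $a_l$ is nondecreasing, and $b_{l+1}\ge2a_l$ implies $a_{l+2}\ge a_{l+1}+2a_l-1$. This proves the rest of (i). Part (ii) follows by induction from $(a_1,b_1)=(\theta,2\theta)$ and (2.1). It gives (iii) for $\theta<1$. For $\theta>1$ we have $b_0=\theta$ and $b_1=2\theta>2$. □

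**Theorem 5.2.** *Suppose that* (AS.1)–(AS.3) *hold. Let $x_0$ be given by* (S1) *or* (S2), *or by* (S3) *with $\zeta$ outside the null set of Theorem* 4.3. *Then, for each fixed $l$, the iterate $x_l$ exists for small $\mu$, and*

$$\|\nabla_x\Phi(x_l,\mu)\|=O_s(\mu^{b_l-1}). \tag{5.1}$$

*Moreover, the following hold.*

(i) *If $\theta$ is not resonant and $\mu$ is small enough, the inner iteration stops after at least $N'(\theta)$ and at most $N(\theta)$ steps. If it is continued, it converges to $x(\mu)$.*

(ii) *If $\theta$ is resonant, then for each $l$ the test* (3.1) *fails at all of $x_0,\dots,x_l$ when $\mu$ is small enough.*

*Proof.* By Lemmas 4.1 and 4.2, $x_l$ has type $(a_l,b_l;Y_l,\Omega_l)$, with $\Omega_l\ne0$. Since $a_l\ge b_l-1$, the orthogonal decomposition (4.1) gives (5.1). For small $\mu$, the test (3.1) thus holds if $b_l>2$ and fails if $b_l<2$. With Lemma 5.1, this proves (ii) and the count in (i).

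If $\theta$ is not resonant, choose $l$ with $a_l>1$. Then $\|x_l-x(\mu)\|=o(\mu)$ by (4.2). By (4.1) and (AS.2), the Hessian of $\Phi$ at $x(\mu)$ has a bounded inverse, and near $x^*$ it has Lipschitz constant $O(1/\mu)$. The standard local theorem for Newton's method [4, Thm. 5.2.1] gives convergence from a ball about $x(\mu)$ whose radius is a fixed multiple of $\mu$. □

The count applies to every outer iteration of the sequential method.

**Corollary 5.3.** *Suppose that* (AS.1)–(AS.3) *hold, that $\mu^{(k+1)}=(\mu^{(k)})^q$, and that one of* (S1), (S2) *is used throughout. Suppose that the associated $\theta$ is not resonant and that $N'(\theta)=N(\theta)$. Then there is a $\delta>0$ with the following property for all small enough $\mu^{(0)}$. If*

$$\|x^{(0)}-x^*\|\le\delta,\qquad\|\nabla_x\Phi(x^{(0)},\mu^{(0)})\|\le\delta\mu^{(0)},$$

*then every subsequent inner iteration takes exactly $N(\theta)$ steps, and the final points converge to $x^*$.*

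*Proof.* Write $N=N(\theta)$ and fix $0<\varepsilon<\min(1,b_N-2)$. We claim that there is a $\delta>0$ for which the conditions

$$\nu\le\delta,\qquad\|\tilde x-x^*\|\le\delta,\qquad\|\nabla_x\Phi(\tilde x,\nu)\|\le\delta\nu$$

imply that the iteration stops at $x_N$, with $\|x_N-x^*\|\le\mu^\varepsilon$ and $\|\nabla_x\Phi(x_N,\mu)\|\le\mu^{1+\varepsilon}$. Otherwise, counterexamples with $\delta\to0$ would satisfy (3.2). They would contradict Theorem 5.2 and (4.2), because $a_N\ge b_N-1>1$. If $(\mu^{(0)})^\varepsilon\le\delta$, the three conditions are reproduced at each outer iteration. □

For $\theta>\frac12$ the exponents can be written down. Let

$$J_1=J_2=1,\qquad J_{l+2}=J_{l+1}+2J_l$$

be the Jacobsthal numbers $1,1,3,5,11,21,\dots$.

**Corollary 5.4.** *Suppose that* (AS.1)–(AS.3) *hold. For* (S1) *with $1<q<2$, and each $l\ge1$,*

$$\|\nabla_x\Phi(x_l,\mu)\|=O_s\big((\nu^2/\mu)^{J_l}\big),\qquad N(\theta)=\min\{l\ge1:J_l>q/(2-q)\}. \tag{5.2}$$

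*For* (S2) *with $2<q<4$, the same holds with $\nu^4/\mu$ and $q/(4-q)$.*

*Proof.* In both cases $\frac12<\theta<1$. Thus $b_1=b_2=2\theta$, and all steps after the first are productive. For $l\ge1$,

$$b_{l+2}-1=2a_{l+1}-1=(b_{l+1}-1)+2(b_l-1).$$

Hence $b_l-1=(2\theta-1)J_l$. □

The older method therefore needs three steps for $1<q<\frac32$, four for $\frac32<q<\frac53$, and five for $\frac53<q<\frac{11}6$. For (S2) with $q<2$, (5.1) gives $O_s(\nu^4/\mu)$ at $x_1$, so the bound in [9, Lemma 5.10] is attained.

In this range of $\theta$ the results also apply to the safeguarded method, provided that the first Hessian is positive definite. Write $\psi(s)=\Phi(x_l+sp_l,\mu)$. The conditions imposed in [9] on a unit Newton step are that the Hessian be positive definite, that the cosine of the angle between $p_l$ and $-\nabla_x\Phi$ be at least a fixed multiple of $\mu$, and that

$$\psi(1)\le\psi(0)+\kappa_1\psi'(0),\qquad\psi'(1)\ge\kappa_2\psi'(0),$$

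for fixed $0<\kappa_1<\frac12$ and $\kappa_1<\kappa_2<1$.

**Proposition 5.5.** *In the setting of Theorem* 5.2, *let $\theta>\frac12$ and let $Z^TM_0Z$ be positive definite. Then, for each fixed $l$, the step $p_l$ satisfies these conditions when $\mu$ is small enough.*

*Proof.* For $l\ge1$ we have $b_l\ge2\theta>1$, so $M_l=H$. Thus $Z^TM_lZ$ is positive definite for every $l$, and so is $M_l+\rho A^TA$ for large $\rho$. Drop the subscript $l$. By (4.1), there is a $\kappa>0$ such that

$$\nabla_{xx}\Phi(x,\mu)\succeq\kappa\big(I+A(x)^TA(x)/\mu\big)$$

for small $\mu$. The condition number is therefore $O(1/\mu)$, and the cosine is at least a multiple of $\sqrt\mu$.

Both $\|p\|$ and $\|c(x)\|$ are $o(\sqrt\mu)$. For $0\le s\le1$, it follows that

$$\psi'''(s)=O\big(\|A(x)p\|\,\|p\|^2+(\mu+\|c(x)\|+\|p\|)\|p\|^3\big)/\mu=o(\psi''(0)).$$

Since $\psi'(0)=-\psi''(0)$, we obtain $\psi(1)-\psi(0)=(\frac12+o(1))\psi'(0)$ and $\psi'(1)=o(\psi'(0))$. □

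## 6. The resonant orders

Let $\mathcal R$ be the set of $q>0$ for which $1/q$ is resonant. By Theorem 5.2, the number of steps is unbounded precisely for $q\in\mathcal R$ with (S1), and for $q\in2\mathcal R$ with (S2).

Let $T(\xi)=2\min(\xi,1-\xi)$ be the tent map, and let

$$\Lambda=\{h\in[0,1]:T^i(h)\le h\text{ for all }i\ge1\}.$$

We use the following facts from Bonanno et al. [2, §§3.2, 4.2–4.4].

* The set $\Lambda\setminus\{0\}$ lies in $[\frac23,1]$. It has Hausdorff dimension one, and its accumulation points form a Cantor set.
* Let $\tau=0.824908\ldots$ be the Thue–Morse number $0.11010011\ldots$ in base two. Then $\Lambda\cap(0,\tau)$ is a sequence $\frac23,\frac45,\frac{14}{17},\dots$ increasing to $\tau$.
* Each member of this sequence has a binary expansion that repeats a word ending in 1, followed by its complement. If the word has length $m$, the member is therefore a fixed point of $T^m$ at which the slope is $-2^m$.

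Put $q_\infty=\tau/(1-\tau)=4.711\ldots$.

**Theorem 6.1.**

(i) *The set $\mathcal R$ contains every $q>0$ with $q/(q+1)\in\Lambda$. In particular, it has Hausdorff dimension one, it contains $2,4,\frac{14}3,\dots$, and it contains every integer $q\ge2$ for which $q+1$ is not a power of two.*

(ii) *The only members of $\mathcal R$ in $(0,4]$ are $2$ and $4$.*

(iii) *Every member of $\mathcal R$ below $q_\infty$ is rational. Every interval $(q_\infty,q_\infty+\varepsilon)$ contains uncountably many members.*

(iv) *The set $\mathcal R$ is closed and has Lebesgue measure zero.*

To relate (1.3) to $T$, put

$$\xi_l=\frac{b_l}{1+a_l},\qquad\eta_l=\frac{b_l}{1+a_{l+1}}.$$

Then $\xi_{l+1}=T(\eta_l)$, and $\eta_l=\xi_l$ unless step $l$ is productive. The orbit thus follows $T$ until it enters the "hole" $(1/(1+a),1]$. At that moment $a$ increases and the hole widens.

For a resonant $\theta$, we write $\alpha=\lim a_l\le\frac12$ and $h=1/(1+\alpha)$. Two cases must be distinguished.

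**Lemma 6.2.** *Let $\theta$ be resonant, with finitely many productive steps. Then there is a $k$ such that*

$$\xi_{k+i}=T^i(\eta_k)\le h\quad\text{for all }i\ge1, \tag{6.1}$$

*and, for the itinerary of $\theta$, $\eta_k$ is a nonconstant linear fractional function of $\theta$ with integer coefficients.*

*Proof.* If no step is productive, take $k=0$, so that $\eta_0=\theta/(1+\theta)$. Otherwise let $k\ge1$ be the last productive step. In either case (6.1) is clear.

In the second case $\eta_k=b_k/(a_k+b_k)>h$. If this function is constant, it equals the ratio of the slopes of its numerator and denominator. By Lemma 5.1(ii), that ratio is an even integer divided by an odd integer $D$. The map $T$ takes the finite set of fractions $2i/D$ in $[0,1]$ into itself. It does so injectively, since no two of them sum to 1. Hence $\eta_k$ is periodic, which contradicts (6.1). □

Now suppose that $\theta$ is resonant and has infinitely many productive steps $l_1<l_2<\cdots$. Put

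$$m_j=l_{j+1}-l_j,\qquad(\alpha_j,\beta_j)=(a_{l_j},b_{l_j}).$$

Then $1+\alpha_{j+1}=\alpha_j+\beta_j$. It follows that $\alpha_j$ increases strictly to $\alpha$, and that $\beta_j>1$ and $\beta_j\to1$.

**Lemma 6.3.** *In this case $h\in\Lambda$, the point $h$ is not periodic under $T$, and $m_j\to\infty$.*

*Proof.* Let $h_j=1/(1+\alpha_{j+1})$ and $s_j=\beta_jh_j$. Then $h<h_j<s_j$ and $s_j\to h$. For $1\le i\le m_j$ we have $b_{l_j+i}=T^i(s_j)/h_j$. Thus $m_j$ is the first $i\ge1$ for which $T^i(s_j)>h_j$.

Let $m^*=\liminf m_j$. Passing to the limit shows that $T^i(h)\le h$ for $i<m^*$, and that $T^{m^*}(h)=h$ if $m^*$ is finite. Therefore $h\in\Lambda$, and it remains only to exclude periodicity.

Suppose that $T^m(h)=h$. The orbit of $h$ avoids $\frac12$, since $T^2(\frac12)=0$. Let $j$ be large and $1\le i\le2m$. If $T^i(h)<h$, then $T^i(s_j)<h$. If $T^i(h)=h$, then

$$T^i(s_j)=h\pm2^i(s_j-h),$$

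and the sign is positive for $i=2m$. So each of these $2m$ iterates lies either below $h$ or above $s_j$, and the last lies above $s_j$. Consequently $T^{m_j}(s_j)>s_j$, that is, $\beta_{j+1}>\beta_j$, for all large $j$. This is impossible, as $\beta_j>1$ and $\beta_j\to1$. □

*Proof of Theorem* 6.1. (i) Let $\theta=1/q$ and $h_0=q/(q+1)=1/(1+\theta)\in\Lambda$. Then $\theta\le\frac12$, and $T(\xi_0)=T(1-h_0)=T(h_0)$. By induction, $a_l=\theta$ and $\xi_l=T^l(h_0)\le h_0$ for $l\ge1$. So $\theta$ is resonant.

If $q$ is an integer, each $T^l(h_0)$ is a multiple of $1/(q+1)$. It can exceed $h_0$ only by being equal to 1, which requires $q+1$ to be a power of two.

(ii) No $\theta>\frac12$ is resonant. Suppose that some $\theta\in(\frac14,\frac12)$ is, and consider a point of its orbit with

$$2\theta\le b\le2a,\qquad b<1. \tag{6.2}$$

The point $(a_1,b_1)$ is one such. Then $b_+\ge\min(4\theta,2-b)>1$, so the following step is productive. That step leads to $(a+b_+-1,2a)$. This point again satisfies (6.2), because its first component exceeds $a$ and is at most $\frac12$. Hence $m_j=2$ for all $j$, contrary to Lemma 6.3.

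(iii) Let $q<q_\infty$ belong to $\mathcal R$. Then $h\le q/(q+1)<\tau$. Every point of $\Lambda$ below $\tau$ is periodic, so Lemma 6.3 excludes infinitely many productive steps, and Lemma 6.2 applies.

Let $s=\limsup\xi_l$, so that $0<s\le h$. Each $T^i(s)$ is a limit point of the sequence $\xi_l$, and hence $s\in\Lambda$. Thus $T^m(s)=s$, with slope $-2^m$, for some $m$. Choose $\delta>0$ so that $T^m$ is affine within $2^m\delta$ of $s$. If $l>k$ and $0<|\xi_l-s|<\delta$, the deviation from $s$ alternates in sign and grows under $T^m$, and some later iterate is at least $s+\delta$. This can happen only finitely often. Therefore $\xi_l=s$ for some $l>k$. It follows that $\eta_k$ is rational, and then, by Lemma 6.2, so is $\theta$.

The second assertion follows from (i), since $\tau$ is the smallest point of the Cantor set of accumulation points of $\Lambda$.

(iv) Each $a_l$ is continuous in $\theta$, and $\mathcal R\subset[2,\infty)$, so $\mathcal R$ is closed. We show that the resonant $\theta$ form a null set.

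The tent map is ergodic for Lebesgue measure, so the points whose orbits are not dense form a null set. The preimages of this set under the countably many functions in Lemma 6.2 are also null. By (6.1), they contain every resonant $\theta$ with finitely many productive steps.

Suppose now that there are infinitely many productive steps. Regard $\alpha_j$ and $\beta_j$ as affine functions for the itinerary of $\theta$, with slopes $\alpha_j'$ and $\beta_j'$. By (2.1), there are an integer $k_j$ and a sign for which, as affine functions,

$$\alpha_{j+1}=\alpha_j+\beta_j-1,\qquad\beta_{j+1}=\pm2^{m_j}\beta_j+2k_j(1+\alpha_{j+1}). \tag{6.3}$$

The slopes $\alpha_j'$ are odd and hence nonzero. Define

$$r_j=\frac{\beta_j'}{\alpha_j'},\qquad\varphi_j=\frac{\beta_j'\alpha_j-\alpha_j'\beta_j}{\alpha_{j+1}'}=\frac{r_j\alpha_j-\beta_j}{1+r_j}.$$

The number $\varphi_j$ depends only on the coefficients of the two affine functions. From (6.3),

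$$\frac{\alpha_{j+1}'}{\alpha_j'}=1+r_j,\qquad r_{j+1}=\pm2^{m_j}\frac{\beta_j'}{\alpha_{j+1}'}+2k_j, \tag{6.4}$$

$$(1+\alpha_{j+1})r_{j+1}-\beta_{j+1}=\pm2^{m_j}\varphi_j. \tag{6.5}$$

*Case* 1: $\varphi_j\to0$. Then $r_j=(\beta_j+\varphi_j)/(\alpha_j-\varphi_j)\to1/\alpha\ge2$, and (6.5) shows that $\pm2^{m_j}\varphi_j\to1/\alpha$ as well. Choose a rational $\rho$ with $|\rho-1/\alpha|<\frac14$. From some $j$ onwards, both $r_{j+1}$ and $\pm2^{m_j}\varphi_j$ lie in $(\rho-\frac14,\rho+\frac14)$.

The endpoints of this interval are positive and have ratio less than two. So $\rho$ and the affine functions $\alpha_j,\beta_j$ determine $m_j$ and the sign. The interval has length less than two, so by (6.4) they also determine $k_j$. By induction, $\rho$ and one pair of integer affine functions determine all the later pairs.

By (6.4), $|\alpha_j'|\to\infty$, so at most one $\theta$ can keep all the $\alpha_j$ in $(0,\frac12]$. Thus only countably many $\theta$ fall under Case 1.

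*Case* 2: $\varphi_j\not\to0$. Choose $0<\delta<\alpha$ such that $|\varphi_j|\ge\delta$ infinitely often. For any such $j$ that is large enough, (6.5) and $m_j\to\infty$ make $|r_{j+1}|$ so large that $\varphi_{j+1}\ge\delta$. Hence $|\varphi_j|\ge\delta$ for all large $j$. It follows that $|r_j|\to\infty$ and $\varphi_j\to\alpha$. By (6.4) and (6.5),

$$\log_2|\alpha_{j+2}'/\alpha_{j+1}'|=m_j+O(1),\qquad\text{so that}\qquad\log_2|\alpha_{j+1}'|=l_j+O(j).$$

Here $\alpha_{j+1}=a_{l_j+1}$, and $j=o(l_j)$. For every $\varepsilon>0$, there are therefore infinitely many $l$ with the following property:

$$\text{at most }\varepsilon l\text{ of the first }l\text{ steps are productive, and }|\text{slope of }a_l|\ge2^{(1-\varepsilon)l}. \tag{6.6}$$

Fix an integer $i\ge1$ and consider only resonant $\theta\ge2^{-i}$. Then $b_l\ge2^{-i}$ always, while a doubling step requires $b\le\frac34$. So there are never $i+1$ consecutive doubling steps. The number of ways of placing the doubling steps among the first $l$ is thus at most

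$$(2^{i+1}-1)^{\lceil l/(i+1)\rceil}=O(2^{(1-3\kappa)l})$$

for some $\kappa>0$ depending on $i$. Choose $0<\varepsilon\le\kappa$ so small that there are at most $2^{\kappa l}$ ways of placing at most $\varepsilon l$ productive steps.

For each itinerary satisfying (6.6), the condition $0<a_l\le\frac12$ confines $\theta$ to an interval of length at most $2^{-(1-\kappa)l}$. The total length of these intervals is $O(2^{-\kappa l})$, which is summable in $l$. By the Borel–Cantelli lemma, the $\theta\ge2^{-i}$ in Case 2 form a null set. Since $i$ is arbitrary, the proof is complete. □

Combining the two theorems gives the following.

**Corollary 6.4.** *Suppose that* (AS.1)–(AS.3) *hold. For almost every $\theta\in(0,1)$, the proportion of the ball $\|x_0-x^*\|\le\mu^\theta$ from which Newton's method converges to $x(\mu)$, and first satisfies* (3.1) *after exactly $N(\theta)$ steps, tends to one as $\mu\to0$.*

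*Proof.* Almost every $\theta$ is irrational and not resonant. For such $\theta$, apply Lemma 5.1(iii) and Theorem 5.2 to (S3), and use dominated convergence in $\zeta$. □

## 7. Comments

(i) The law (5.2) can be compared with the computations of Gould [9, Table 6.2] for the older method. In Table 7.1 we divide the gradient norms reported there by $(\nu^2/\mu)^{J_l}$. The norms range over sixteen orders of magnitude, while each column of quotients is nearly constant. The omitted entry is one that Gould identifies as affected by rounding. We have not verified (AS.3) for his problem, so the table is only an illustration.

**Table 7.1.** *Gradient norms from* [9, Table 6.2], *divided by $(\nu^2/\mu)^{J_l}$.*

| $\nu$ | $\mu$ | $l=1$ ($J_l=1$) | $l=2$ ($J_l=1$) | $l=3$ ($J_l=3$) | $l=4$ ($J_l=5$) |
|---|---|---|---|---|---|
| $10^{-4}$ | $10^{-6}$ | 32 | 0.87 | 5.9 | 0.028 |
| $10^{-6}$ | $10^{-9}$ | 33 | 0.89 | 6.3 | 0.032 |
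| $10^{-9}$ | $10^{-14}$ | 33 | 0.89 | 6.3 | – |

(ii) Beyond order two, the gradient need not decrease monotonically. For (S1) with $q=\frac52$, the exponents $b_1,\dots,b_6$ are

$$\tfrac45,\quad\tfrac65,\quad\tfrac45,\quad\tfrac85,\quad\tfrac65,\quad\tfrac{12}5,$$

so six steps are needed. The order 3 is not resonant, since $a_3=\frac23$, although the orders 2, 4, 5, and 6 are.

The tent map arises from two competing sources of infeasibility. When $\|w\|\gg\mu$, the multiplier estimate is very large and damps the tangential step to size $\mu\|y\|/\|w\|$. The normal step has size $\|w\|$. The new value of $w$ is quadratic in the larger of the two. The same competition occurs in the complex maps $w\mapsto w^2+\varepsilon/w^2$ studied by Devaney and Garijo [5].

(iii) The word "proportion" cannot be removed from Corollary 6.4. If some $Z^TG_iZ\ne0$, choose $\Omega$ so that $Z^T(H+C(\Omega))Z$ has a negative eigenvalue. At $x(\mu)+\mu A^+\Omega$ we have $w=\mu(\Omega+o(1))$, so by (4.1) the Hessian there has a negative eigenvalue. It is consequently singular somewhere within $O(\mu)$ of $x(\mu)$. The largest ball of convergence therefore has radius $O(\mu)$, although the domain of convergence fills most of a far larger ball.

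(iv) A bounded count need not be a small one. Let $k\ge1$ and $\theta<2^{-k}$. The first productive step $l$ has $T^l(\xi_0)>1-\xi_0>1-2^{-k}$, which forces $l\ge k$. For such $l$, the map $T^l$ carries the uniform distribution on $(0,2^{-k})$ to that on $(0,1)$. Since $d\theta/d\xi_0\le\frac94$, the proportion of $\theta\in(0,2^{-k})$ with $N'(\theta)\le m$ is at most $\frac94m2^{-k}$. Thus most large orders cost at least a fixed multiple of $q$ steps. Extrapolation with $q<2$ remains the efficient choice.

(v) Our results are local and assume exact arithmetic. How small $\nu$ must be depends on the problem and on $q$. Assumption (AS.3) excludes some important special problems, such as those whose constraints are all linear. Outside the range of Proposition 5.5, a linesearch or a modification of the Hessian may reject the unit steps, and we make no claim about such methods there.

## References

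[1] J.-P. Allouche and M. Cosnard, *Itérations de fonctions unimodales et suites engendrées par automates*, C. R. Acad. Sci. Paris Sér. I Math., 296 (1983), pp. 159–162.

[2] C. Bonanno, C. Carminati, S. Isola, and G. Tiozzo, *Dynamics of continued fractions and kneading sequences of unimodal maps*, Discrete Contin. Dyn. Syst., 33 (2013), pp. 1313–1332; arXiv:1012.2131.

[3] C. G. Broyden and N. F. Attia, *A smooth sequential penalty function method for solving nonlinear programming problems*, in System Modelling and Optimization, Lecture Notes in Control and Information Sciences 59, Springer-Verlag, Berlin, 1984.

[4] J. E. Dennis and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1983.

[5] R. L. Devaney and A. Garijo, *Julia sets converging to the unit disk*, Proc. Amer. Math. Soc., 136 (2008), pp. 981–988.

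[6] J.-P. Dussault, *Numerical stability and efficiency of penalty algorithms*, SIAM J. Numer. Anal., 32 (1995), pp. 296–317.

[7] J.-P. Dussault, *High-order Newton-penalty algorithms*, J. Comput. Appl. Math., 182 (2005), pp. 117–133.

[8] N. I. M. Gould, *On the accurate determination of search directions for simple differentiable penalty functions*, IMA J. Numer. Anal., 6 (1986), pp. 357–372.

[9] N. I. M. Gould, *On the convergence of a sequential penalty function method for constrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 107–128.

[10] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, *Superlinear convergence of primal-dual interior point algorithms for nonlinear programming*, SIAM J. Optim., 11 (2001), pp. 974–1002.

[11] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134, 2026.

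[12] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 35 (1980), pp. 95–111.

[13] M. C. Villalobos, R. A. Tapia, and Y. Zhang, *Sphere of convergence of Newton's method on two equivalent systems from nonlinear programming*, J. Optim. Theory Appl., 121 (2004), pp. 489–514.

[14] S. J. Wright, *On the convergence of the Newton/log-barrier method*, Math. Programming, 90 (2001), pp. 71–100.
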